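# The Inconsistency of Ellipsoidal Trimming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ellipsoidal trimming removes outliers by repeatedly deleting the observations on the boundary of the Minimum Volume Covering Ellipsoid (MVCE). It is shown that the procedure has, in general, no population version. In every dimension greater than one there is a convex polytope such that, for uniform samples and any sufficiently small trimming proportion, the trimmed ellipsoid almost surely fails to converge. When the centre is known, even elliptical symmetry does not ensure consistency. For every trimming proportion there is a rotation-invariant density in the plane at which the trimmed correlation coefficient almost surely returns infinitely often to values near $+1$ and to values near $-1$. A variant that deletes one boundary point at a time, drawn according to the D-optimal design weights, is proved consistent for every unimodal elliptical distribution with a finite mean.

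*Key words:* minimum volume covering ellipsoid, ellipsoidal peeling, consistency, correlation coefficient, outlier detection

## 1 Introduction

Many methods for outlier detection and robust estimation order multivariate observations from the outside inwards (Barnett, 1976; Rousseeuw and Leroy, 1987). Titterington (1978) proposed a particularly simple one for estimating correlation coefficients: find the MVCE of the data, delete the points on its boundary, and repeat. The method is known as ellipsoidal trimming or peeling. It is affine equivariant, and each round is a convex optimization problem. Dolia et al. (2007) carried it into kernel-defined feature spaces and used one round of it to clean the training set of a novelty detector.

In a fixed dimension a round deletes a bounded number of points. Removing a fixed proportion of $n$ observations therefore takes a number of rounds proportional to $n$, and it is natural to ask which feature of the distribution the final ellipsoid estimates.

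The corresponding question has been answered for two related methods. The minimum covariance determinant estimator has an asymptotic theory at general distributions (Cator and Lopuhaä, 2012). Convex hull peeling has an almost sure deterministic limit for every continuous positive density on a convex body (Calder and Smart, 2020). For ellipsoidal trimming, the known results are of a different kind. Its breakdown point is low (Donoho and Gasko, 1992). Results on discarding the support constraints of a convex program bound the probability of falling outside the final region, but do not locate that region (Romao et al., 2020; Calafiore, 2026). We know of no earlier proof or disproof of convergence.

In this paper we show that there need not be a limit. Theorem 3 establishes this for the uniform distribution on a convex polytope, a case covered by the theorem of Calder and Smart. The extreme observations can send the procedure into either of two self-sustaining regimes, and the effect does not fade as the sample grows. Theorem 4 shows that trimming with the MVCE centered on the origin can fail even at an elliptical distribution, and by almost the largest possible amount. Both results use the inner product kernel, so they also rule out a general consistency theorem for kernel trimming.

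In both examples a round removes equal mass from all boundary points, whereas the MVCE is balanced by unequal weights. Theorem 5 shows that deletion according to these weights is consistent at unimodal elliptical distributions with a finite mean. Weighted deletion is due to Gao et al. (2025), who used it to approximate the volume of a smallest confidence ellipsoid.

Section 2 recalls the optimality conditions for the MVCE. Section 3 treats the optimally chosen centre and Section 4 the known centre. Weighted trimming is analysed in Section 5, and Section 6 lists what remains open. Theorem 4 is proved in the Appendix.

## 2 The MVCE and ellipsoidal trimming

In this section we fix notation and collect the standard facts that we use.

Let $\mathbf x_1,\mathbf x_2,\dots$ be independent observations from a density on $\mathbb R^k$, $k\ge2$. Write an ellipsoid as $\{\mathbf c+\mathbf A\mathbf u:\|\mathbf u\|\le1\}$, with $\mathbf A$ symmetric and positive definite. Its *shape matrix* is $\mathbf S=\mathbf A^2$ and its *correlation* is $S_{12}/\sqrt{S_{11}S_{22}}$. Data points on its boundary are called *contacts*.

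**Theorem 1** (John, 1948; Titterington, 1975; Ball, 1992). *A finite set that is not contained in a hyperplane has a unique MVCE. A covering ellipsoid is the MVCE if and only if its contacts $\mathbf c+\mathbf A\mathbf u_i$ carry weights $\alpha_i\ge0$ such that*

$$\sum_i\alpha_i=1,\qquad \sum_i\alpha_i\mathbf u_i=\mathbf 0,\qquad \sum_i\alpha_i\mathbf u_i\mathbf u_i'=\mathbf I/k. \tag{1}$$

*For the MVCE centered on the origin, $\mathbf c=\mathbf 0$ and the middle condition is omitted.*

We call solutions of (1) *design weights*. Uniqueness implies that the MVCE depends continuously on the set. Since the observations have a density, almost surely no ellipsoid has more than

$$N=k(k+3)/2$$

contacts, and no origin-centered ellipse in the plane has more than three.

A *round* of trimming finds the MVCE of the surviving observations and deletes all its contacts. Starting from $\mathbf x_1,\dots,\mathbf x_n$, we stop as soon as at least $tn$ points have been deleted, where $0<t<1$. The MVCE of the survivors is denoted by $\mathcal E_n(t)$.

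Suppose that events $B_n$ depend symmetrically on $\mathbf x_1,\dots,\mathbf x_n$ and that $\liminf P(B_n)>0$. The event that infinitely many $B_n$ occur is then exchangeable and has positive probability. By the zero–one law of Hewitt and Savage (1955), it has probability one. The almost sure statements in Theorems 3 and 4 follow in this way.

## 3 Trimming with the centre chosen optimally

In this section we construct a polytope with $N+2$ vertices on the unit sphere, and show that trimming can distribute its $N$ contacts among them in two different stable ways.

### 3.1 Two regimes

Let $V$ be the space of harmonic polynomials of degree at most two, with any fixed norm. It has dimension $N$, and every polynomial of degree at most two agrees on the unit sphere with exactly one member of $V$. Call $h(\mathbf x)=1-\|\mathbf x\|^2$ the *height* of $\mathbf x$. By normalizing the trace of its quadratic part, every ellipsoid can be written uniquely as

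$$\{\mathbf x:q(\mathbf x)\le h(\mathbf x)\},\qquad q\in V. \tag{2}$$

Conditions (1) say that $\sum_i\alpha_iq(\mathbf u_i)=q(\mathbf 0)$ for all $q\in V$.

In the plane, take the seven unit vectors

$$\mathbf u_0=(1,0),\quad \mathbf u_{\pm1}=(\tfrac45,\pm\tfrac35),\quad \mathbf u_{\pm2}=(0,\pm1),\quad \mathbf u_{\pm3}=(-\tfrac{12}{13},\pm\tfrac5{13}).$$

To pass from dimension $k-1$ to $k\ge3$, place the existing points in the hyperplane $x_k=0$. Add the pole $(0,\dots,0,1)$ and the $k$ vertices of a regular simplex inscribed in the section $x_k=-\frac12$ of the sphere. This gives a set $U$ of $N+2$ unit vectors.

With $\Delta_iq=q(\mathbf u_i)-q(\mathbf u_{-i})$, every $q\in V$ satisfies

$$125\,\Delta_1q-140\,\Delta_2q+169\,\Delta_3q=0. \tag{3}$$

It suffices to check this for $q=x_2$ and $q=x_1x_2$.

We arrange points of $U$ into $N$ *groups* in two ways.

* *Regime I.* The points $\mathbf u_{\pm1}$ are unused, and every other point is a group.
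* *Regime II.* The point $\mathbf u_0$ is unused, the pair $\{\mathbf u_3,\mathbf u_{-3}\}$ is one group, and every other point is a group.

Attach a constant $\lambda_{\mathbf u}>0$ to each $\mathbf u\in U$, writing $\lambda_i$ for the common value at $\mathbf u_{\pm i}$. Take $\lambda_2=1$, and $\lambda_{\mathbf u}=1$ at the added points. Choose $\lambda_3$ with

$$700<169\lambda_3<2^{1/k}\cdot700, \tag{4}$$

and then choose $\lambda_0=\lambda_1$ sufficiently small. For a one-point group $G=\{\mathbf u\}$ put $\lambda_G=\lambda_{\mathbf u}$. For the pair put $\lambda_G=2^{-1/k}\lambda_3$.

**Lemma 2.** *The following hold in each regime.*

(i) *Any choice of one point from each group carries design weights, and evaluation at the chosen points is an isomorphism from $V$ to $\mathbb R^N$.*

(ii) *All design weights on the union of the groups give every group a total weight bounded away from zero.*

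(iii) *There is a $q^*\in V$ that equals $\lambda_G$ on every group $G$ and is negative at the unused points.*

*Moreover, if $\mathbf H^*$ is the matrix of the quadratic part of $q^*$, then $H^*_{11}-H^*_{22}$ is strictly larger in Regime I than in Regime II.*

**Proof:** Let $k=2$. Any five points of the circle determine a trigonometric polynomial of degree two. Hence Regime I has at most one solution of (1), and Regime II has at most a one-parameter family. Substitution shows that the solutions are

$$(\alpha_0,\alpha_{\pm2},\alpha_{\pm3})=\frac{(312,\,275,\,169)}{1200}$$

and

$$(\alpha_{\pm1},\alpha_{\pm2},\alpha_{\pm3})=\frac{(975\pm625s,\ 868\mp700s,\ 845\pm845s)}{5376},\qquad |s|\le1.$$

This gives (i) and (ii) in the plane.

In passing to dimension $k$, multiply the existing weights by $1-2/k$, give weight $2/(3k)$ to the pole, and share $4/(3k)$ equally over the simplex. Then (1) still holds. The polynomials $x_k\ell(\mathbf x)$, with $\ell$ affine, vanish at the earlier points and take arbitrary values at the $k+1$ new ones. No linear relation among evaluations can therefore involve an added point. Two systems of design weights differ by such a relation, so (i) and (ii) follow in every dimension.

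For (iii), let $q^*$ interpolate the values $\lambda_G$ at one point of each group. On the circle through the seven points, $q^*$ must coincide with the quadratic in $x_1$ that takes the three prescribed values. In particular, $q^*(\mathbf u_3)=q^*(\mathbf u_{-3})$. Lagrange's formula gives

$$169\,q^*(\mathbf u_3)=700\,q^*(\mathbf u_2)-1875\,q^*(\mathbf u_1)+1344\,q^*(\mathbf u_0).$$

In Regimes I and II respectively, this reads

$$1875\,q^*(\mathbf u_{\pm1})=700-169\lambda_3+1344\lambda_0,\qquad 1344\,q^*(\mathbf u_0)=169\cdot2^{-1/k}\lambda_3-700+1875\lambda_1.$$

By (4), both are negative for small $\lambda_0=\lambda_1$.

Finally, subtract the quadratic of Regime II from that of Regime I. The difference vanishes at $x_1=0$ and is positive at $x_1=1$ and at $x_1=-12/13$. Its leading coefficient, which is the difference between the two values of $H^*_{11}-H^*_{22}$, is therefore positive. $\square$

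### 3.2 A polytope with no trimmed ellipsoid

For $\mathbf u\in U$ define the cone

$$C_{\mathbf u}=\{(1-s)\mathbf u+\mathbf y:\ \mathbf y\perp\mathbf u,\ s\ge\sigma\lambda_{\mathbf u}^{k/(k-1)}\|\mathbf y\|_\infty\},$$

using any orthonormal basis of $\mathbf u^\perp$. Take $\sigma>0$ so small that each cone contains the other points of $U$ in its interior. Truncate the cones at $s=s_0$. For small $s_0$, each truncated cone lies in all the other cones and, apart from its apex, in the open unit ball. Let $K$ be the convex hull of the truncated cones.

The polytope $K$ meets the sphere exactly in $U$ and coincides with $C_{\mathbf u}$ near $\mathbf u$. There $h=2s+O(s^2)$, and the volume up to depth $s$ is proportional to $(s/\lambda_{\mathbf u})^k$. Let $\mathbf x$ be uniform on $K$, and say that it is *near* a set if it lies within a small fixed distance $\delta$ of it. There is then a constant $\beta>0$, independent of $\delta$, such that every group satisfies

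$$F_G(z):=P\{\mathbf x\text{ is near }G,\ h(\mathbf x)\le z\}\sim\{z/(\beta\lambda_G)\}^k\qquad(z\downarrow0). \tag{5}$$

**Theorem 3.** *Let $k\ge2$ and let the observations be uniform on $K$. There is a $t_0>0$ with the following property. For every $t\in(0,t_0)$ there are $s_1<s_2$ and $p>0$ such that, for all large $n$, the shape matrix of $\mathcal E_n(t)$ satisfies*

$$P(S_{11}/S_{22}<s_1)\ge p,\qquad P(S_{11}/S_{22}>s_2)\ge p.$$

*Consequently $\mathcal E_n(t)$ almost surely fails to converge, and no subsequence converges in probability to a fixed ellipsoid.*

**Proof:** Fix either regime. We choose $\delta$ small and then $\tau>0$ small. Constants in $O(\cdot)$ depend only on $K$. Put $y_l=\beta(l/n)^{1/k}$, and let $h_{G,l}$ be the $l$th smallest height among the observations near $G$. Consider the event

$$|h_{G,l}-\lambda_Gy_l|\le\delta\lambda_Gy_l\quad\text{for all groups }G\text{ and all }1\le l\le\tau n. \tag{6}$$

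*Step 1: the probability of (6) is bounded away from zero.* Condition on the numbers $n_G$ of observations near the groups. Independently for different groups, the sequence $F_G(h_{G,l})$ has the law of $F_G(\infty)\Gamma_l/\Gamma_{n_G+1}$, where the $\Gamma_l$ are partial sums of standard exponential variables. Also $\Gamma_{n_G+1}/\{nF_G(\infty)\}\to1$ in probability.

The event that $|\Gamma_l/l-1|\le\delta/4$ for every $l\ge1$ has positive probability. Indeed, we may require a long initial block of summands to be close to one, and apply the strong law to the independent remaining summands. The claim now follows from (5) when $\tau$ is small.

*Step 2: each group has one contact.* Assume (6), and apply trimming only to the observations near the groups. Let $l\le\tau n$, and suppose that each of the first $l-1$ rounds has deleted one point near each group. Then every group still has a survivor near it.

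As $\delta\to0$, any limit of such sets of survivors is a subset of $U$ meeting every group. By Lemma 2(i), its MVCE is the unit ball. Any limit of the corresponding design weights solves (1) on the union of the groups. Lemma 2(ii) and compactness therefore show that, for small $\delta$, round $l$ has a contact near every group. There are $N$ groups and at most $N$ contacts, so there is exactly one near each. By induction this holds for all $l\le\tau n$.

*Step 3: locating the ellipsoid.* Let $q_l$ represent the ellipsoid of round $l$ as in (2), and let $z_{G,l}$ be the least height of a survivor near $G$. Then $0\le z_{G,l}\le h_{G,l}$. We have $q_l=h$ at the contact and $q_l\le h$ at the lowest survivor, while $q_l$ varies by $O(\delta\|q_l\|)$ near a point of $U$. Hence, for $G=\{\mathbf u\}$,

$$\text{both }q_l(\mathbf u)\text{ and the height of the contact equal }z_{G,l}+O(\delta\|q_l\|). \tag{7}$$

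The same holds for the pair with an additional error of at most $|\Delta_3q_l|$. By (3) and (7), this error is $O(y_l+\delta\|q_l\|)$. Lemma 2(i) gives $\|q_l\|=O(y_l+\delta\|q_l\|)$, and so $\|q_l\|=O(y_l)$.

Both $z_{G,l}$ and $y_l$ are nondecreasing in $l$. For a one-point group, (7) thus shows that all $l$ points deleted in rounds $1,\dots,l$ have height at most $z_{G,l}+O(\delta y_l)$. It follows that $z_{G,l}=h_{G,l}+O(\delta y_l)$, and then

$$q_l(\mathbf u)=\lambda_Gy_l+O(\delta y_l).$$

In Regime II, (3) now gives $\Delta_3q_l=O(\delta y_l)$ in every round, so the same argument applies to the pair. Therefore

$$\|q_l-y_lq^*\|=O(\delta y_l),\qquad 1\le l\le\tau n. \tag{8}$$

*Step 4: restoring the other observations.* Near an unused point of $U$, (8) and Lemma 2(iii) give $q_l<0\le h$. On the part of $K$ that is not near $U$, the height is bounded below by a positive number depending on $\delta$, whereas $q_l=O(\tau^{1/k})$. For small $\tau$, all the omitted observations therefore lie strictly inside every ellipsoid in (8). These are consequently also the ellipsoids obtained by trimming the whole sample.

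Let $t<t_0=N\tau$. Then $\mathcal E_n(t)$ is the ellipsoid of round $l=\lceil tn/N\rceil+1$, and $y_l\to y=\beta(t/N)^{1/k}$. Its shape matrix is proportional to $(\mathbf I+\mathbf H)^{-1}$, where $\mathbf H$ is the matrix of the quadratic part of $q_l$. On the event (6), for large $n$,

$$S_{11}/S_{22}=1-y(H_{11}^*-H_{22}^*)+O(\delta y+y^2).$$

By the last assertion of Lemma 2, the ranges for the two regimes are separated when $\delta$ and $\tau$ are small. Step 1, applied to each regime, completes the proof. $\square$

Replace the first two coordinates by $x_1\pm wx_2$, where $w^2=(s_1+s_2)/2$. The off-diagonal entry of the shape matrix becomes $S_{11}-w^2S_{22}$. For uniform samples from this linear image of $K$, even the sign of the correlation of $\mathcal E_n(t)$ almost surely changes infinitely often.

Counting one deletion per direction in each layer is a device also used by Davydov et al. (2008), for convex peeling of points on finitely many rays. The existence of two competing regimes is the new feature here.

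## 4 Trimming with the MVCE centered on the origin

In this section we consider estimation of a correlation coefficient from an elliptical distribution with known centre. At a rotation-invariant distribution the correlation is zero, and any equivariant population ellipse must be a circle.

**Theorem 4.** *For every $t\in(0,1)$ and $\zeta>0$ there is a rotation-invariant density on the unit disc with the following property. Let $\rho_n$ be the correlation of $\mathcal E_n(t)$ under trimming with the MVCE centered on the origin. Then*

$$\liminf_{n\to\infty}P(\rho_n>1-\zeta)>0,\qquad \liminf_{n\to\infty}P(\rho_n<-1+\zeta)>0,$$

*and almost surely each of the two events occurs for infinitely many $n$. The same is true of the product-moment correlation of the survivors about the origin.*

The distribution is built from thin concentric rings. Fix a small $\tau>0$ with $t+\tau<1$. Then take $\epsilon>0$ small and put $\delta=\epsilon^{1/3}$. Here and in the Appendix, the height of a point is $h=\|\mathbf x\|^{-2}-1$. For $j\ge1$, *ring $j$* is the annulus

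$$\epsilon^j\le h\le\epsilon^j+\epsilon^{j+1},$$

so larger indices lie further out. The density is constant on each ring. We write $4m_j$ for the expected number of the $n$ observations in ring $j$, and set

$$\frac{m_j}{m_{j+1}}=\begin{cases}3/4,& j\ge3\text{ odd},\\ 27/20,& j\text{ even},\\ \delta,&j=1.\end{cases} \tag{9}$$

The rings have total probability $t+\tau$. The remaining mass is uniform on the disc of radius $\epsilon$.

Informally, the proof runs as follows. Suppose that only half of the outermost occupied ring survives, in two opposite quarter arcs. Trimming these points forces deletions from the complementary half of the next ring. A half-trimmed even ring removes half of the next ring and has points to spare. A half-trimmed odd ring cannot do this by itself, but the points spared earlier more than cover the shortfall. The asymmetry therefore reproduces itself, and its mass grows by the factor $81/80$ every two rings. An imbalance among boundedly many extreme observations eventually involves a fixed fraction of the sample. The mechanism resembles the growing oscillations of unstable queueing networks (Lu and Kumar, 1991).

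## 5 Trimming according to the design weights

In this section we analyse a one-point version of the deletion rule of Gao et al. (2025). The weights that it needs are already produced by the usual algorithms for the MVCE.

**Algorithm 1** (Weighted ellipsoidal trimming).

1. Find the MVCE of the survivors and its design weights $\alpha_i$.
2. Delete one contact, choosing contact $i$ with probability $\alpha_i$.
3. Repeat until $\lceil tn\rceil$ points have been deleted, and return the MVCE $\mathcal W_n(t)$ of the survivors.

**Theorem 5.** *Let $k\ge2$ and let the observations have density $f(\|\mathbf x\|)$, with $f$ nonincreasing and $E\|\mathbf x\|<\infty$. Let $R(t)$ be the radius of the origin-centered ball of probability $1-t$. For every $t\in(0,1)$, $\mathcal W_n(t)$ converges in probability to this ball. This holds whether the centre is chosen optimally or fixed at the origin.*

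By equivariance, the theorem covers every unimodal elliptical density with a finite mean.

**Proof:** For each $n$, couple all trimming proportions by a single run of the algorithm. Let $\mathbf c$, $\mathbf A$, $\mathbf u_i$ and $\alpha_i$ refer to $\mathcal W_n(s)$, and put

$$\nu_n(s)=(\det\mathbf A)^{1/k},\qquad \psi_n(s)=\sum_i\alpha_i\|\mathbf c+\mathbf A\mathbf u_i\|.$$

Set both to zero if fewer than $k+1$ points remain. By (1) and the arithmetic–geometric mean inequality,

$$\psi_n(s)\ \ge\ \sum_i\alpha_i\mathbf u_i'(\mathbf c+\mathbf A\mathbf u_i)=\operatorname{tr}\mathbf A/k\ \ge\ \nu_n(s). \tag{10}$$

Now $\psi_n(s)$ is the conditional expected norm of the next point deleted, and no point is deleted twice. Hence

$$E\int_0^1\psi_n(s)\,ds\le E\|\mathbf x\|=\int_0^1R(s)\,ds. \tag{11}$$

Ellipsoids form a Vapnik–Chervonenkis class, so the probability content of $\mathcal W_n(s)$ is asymptotically at least $1-s$. Since $f$ is nonincreasing, a centered ball has the greatest probability among sets of given volume, and $R$ is continuous on $(0,1)$. Thus $\liminf\nu_n(s)\ge R(s)$ almost surely. Dominated convergence gives $E\int(R-\nu_n)_+\to0$. Combining this with (10) and (11), we obtain

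$$E\int_0^1|\nu_n-R|\,ds\to0,\qquad E\int_0^1(\psi_n-\nu_n)\,ds\to0. \tag{12}$$

Since $\nu_n$ is nonincreasing, it also follows that $\nu_n(s)\to R(s)$ in probability for every $s$.

Consider any deterministic sequence of ellipsoids with design weights for which both $\nu$ and $\psi$ tend to $R>0$. The last inequality in (10) forces $\mathbf A\to R\mathbf I$. The centres are bounded, because $\|\mathbf c\|\le\psi$. Pass to a subsequence along which the centres and the measures with mass $\alpha_i$ at $\mathbf u_i$ converge. In the limit the first inequality in (10) is an equality, so $\mathbf c$ is a multiple of every $\mathbf u$ in the support of the limiting measure. By (1) this support spans $\mathbb R^k$, and hence $\mathbf c=\mathbf 0$.

It follows from (12) that every subsequence has a further subsequence along which, for almost every $s$, $\mathcal W_n(s)$ converges in probability to the required ball.

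To reach a prescribed $t$, take such an $s<t$. The ellipsoid $\mathcal W_n(s)$ covers the contacts of $\mathcal W_n(t)$. In coordinates in which the latter is the unit ball, write the former as $\{\|\mathbf B(\mathbf x-\mathbf d)\|\le1\}$, with $\mathbf B$ symmetric and positive definite. Averaging with the design weights gives

$$\operatorname{tr}\mathbf B^2/k+\|\mathbf B\mathbf d\|^2\le1,\qquad \det\mathbf B=\{\nu_n(t)/\nu_n(s)\}^k.$$

Let $n\to\infty$ along the subsequence and then let $s\uparrow t$. The determinant tends to one in probability, which forces $\mathbf B\to\mathbf I$ and $\mathbf d\to\mathbf 0$. The result follows. $\square$

## 6 Conclusions

Ellipsoidal trimming does not in general estimate a functional of the distribution. It can fail to converge for uniform data on a convex polytope, where convex hull peeling converges. With a known centre, it can report almost perfect correlation of either sign from rotation-invariant data.

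These results have limits. The probability bounds in Theorems 3 and 4 are independent of $n$, but the constants that the proofs give are very small. The density in Theorem 4 is unbounded and not unimodal, and we have not obtained an elliptical counterexample with the centre chosen optimally. Consistency of the original procedure at the Gaussian distribution remains open. Theorem 5 settles that case for weighted trimming, but we do not know whether weighted trimming converges at every density.

## A Analysis of the Ring Distribution

Throughout this Appendix, constants in $O(\cdot)$ are absolute. The notation $o(\cdot)$ refers to $\epsilon\to0$, uniformly in the ring, the round and all sufficiently large $n$.

### A.1 The sample and a single round

Assign to a point with polar angle $\vartheta$ the *angle* $\theta=4\vartheta/\pi$ modulo 4. Angles lie on a circle of length 4, and $\pm\mathbf x$ have the same angle. Call ring $j$ *regular* if every arc of length $\ell$ contains between $(\ell-\delta)m_j$ and $(\ell+\delta)m_j$ of its observations.

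Let $L$ be large in terms of $\epsilon$. For large $n$, choose the even index $j_0$ with $L\le m_{j_0}<81L/80$. We work on the following event.

(a) There are no observations in rings $j>j_0$.

(b) Ring $j_0$ has exactly $\lfloor2m_{j_0}\rfloor$ observations, one in each of that many equal parts of the arc $[-1,1]$.

(c) Rings $1,\dots,j_0-1$ are regular.

This event has probability bounded away from zero. Indeed, the expected count in rings $j\ge j_0$ is $O(L)$, so (a) and (b) have probability at least some $p_L>0$. Given them, the other observations are independent, and their expected counts change by a factor $1+O(L/n)$. Chebyshev's inequality on a grid of arcs bounds the probability that ring $j$ is irregular by $C_\delta/m_j$. These bounds sum to $C_\delta\{O(1/L)+1/m_1\}$, which is below $1/2$ for large $L$ and $n$.

For $L\ge2/\delta$, the upper bound in the definition of regularity holds for every ring. Since $\sum_{i\ge j}m_i=O(m_j)$ for $j\ge2$, an arc of length $o(1)$ contains $o(m_j)$ points of rings $i\ge j$. We use this repeatedly.

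Put $\mathbf v(\theta)=(\cos\frac{\pi\theta}2,\sin\frac{\pi\theta}2)'$. The ellipse $\{\mathbf x'\mathbf Q\mathbf x\le1\}$ of a round can be written as

$$\{q(\theta)\le h\},\qquad q(\theta)=a-b\,\mathbf v(\theta)'\mathbf v(\omega),\qquad b\ge0,$$

where $\mathbf Q$ has eigenvalues $1+a\pm b$. The unit disc covers the data, so $\det\mathbf Q\ge1$ and $a\ge0$. The Lagrange conditions for maximizing $\log\{(1+a)^2-b^2\}$ say that $b\,\mathbf v(\omega)/(1+a)$ is a convex combination of the vectors $\mathbf v(\theta)$ at the contacts. Since $\sin(\pi\delta/4)>\sqrt\epsilon$, we have

$$b\le\sqrt\epsilon\quad\Longrightarrow\quad\text{no arc of length }2-\delta\text{ contains the angles of all contacts.} \tag{A.1}$$

If a regular ring $j$ is still intact, it has a point within $\delta$ of the maximizer of $q$. Using $a\ge0$, we obtain $a+b\le2\epsilon^j$, so nothing further inside is touched in that round. The rings are therefore first touched in order, in distinct rounds.

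For $1\le j<j_0$, *stage $j$* starts with the first round that touches ring $j$. For $j\ge2$ it ends just before stage $j-1$ starts. Before stage 1 we have $b\le2\epsilon$, so (A.1) applies to every round.

In stage $j$, points of ring $j$ are called *new* and points of rings $i>j$ are called *old*. The *position* of an old point is its angle $\theta$, and the position of a new point is $\theta-2$. Distances and sides below refer to positions. In a given round, let $r$ be the greatest distance from $\omega$ to an old survivor, and let $g$ be the least distance from $\omega$ to a new survivor. The arc $J=(\omega-g,\omega+g)$ contains no new survivor.

**Lemma 6.** *Consider a round of stage $j\ge2$ that has a new contact and at least one old survivor.*

(i) *Old contacts are at distance at least $r-\delta$ from $\omega$, new contacts are at distance at most $g+\delta$, and $r\le1+\delta$. This also holds in the first round of stage 1.*

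(ii) *We have $g\le1+\delta$. If $g<1-2\delta$, there is an old contact.*

(iii) *If $r>g+3\delta$, there is one old contact on each side of $\omega$ and exactly one new contact.*

(iv) *If $r\le g+3\delta$, then either there are new contacts on both sides of $\omega$, or some new contact is within $3\delta$ of an old contact.*

**Proof:** Old heights lie in $[0,2\epsilon^{j+1}]$, and $q\ge\epsilon^j$ at a new contact. Hence $b\ge\epsilon^j/3$. Since $q$ increases with angular distance from $\omega$, we also have $r<2-g$.

The values of $\mathbf v(\theta)'\mathbf v(\omega)$ at an old contact and at the farthest old survivor differ by at most $6\epsilon$. Their distances from $\omega$ thus differ by $O(\sqrt\epsilon)\le\delta$. The same argument applies to new points. Since $a\ge0$, every old survivor has $\mathbf v(\theta)'\mathbf v(\omega)\ge-6\epsilon$. This proves (i).

All contact angles are within $2-g$ of $\omega$, and the angles of new contacts are within $g+\delta$ of $\omega+2$. So (ii) follows from (A.1).

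For (iii), suppose that no old contact is to the left of $\omega$. Then all contact angles lie in $[\omega+r-\delta,\ \omega+2+g+\delta]$, contrary to (A.1). The other side is symmetric, and there are at most three contacts.

For (iv), suppose by symmetry that all new contacts have positions in $[\omega-g-\delta,\omega-g]$. By (A.1), some contact has its angle outside $[\omega-g+\delta,\ \omega+2-g]$. It must be old, and it must lie in $[\omega-g-3\delta,\ \omega-g+\delta)$. $\square$

We also need the following observation. Suppose that the old survivors lie in $[-1-\delta,1+\delta]$, that they are not all within $4\delta$ of $\pm1$, and that $r\le1+\delta$. The complement of $[\omega-r,\omega+r]$ is then too long to fit in a gap between them inside that interval. Consequently,

$$[\omega-r,\omega+r]\text{ contains the interval between the two extreme old survivors.} \tag{A.2}$$

### A.2 A single stage

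**Definition 7.** *Stage $j$ starts well about a given angle, which we take as the origin, if at its start all old survivors lie in $[-1-\delta,1+\delta]$ and at least $(2-\sqrt\delta)m_{j+1}$ points of ring $j+1$ survive.*

Thus all but $o(m_{j+1})$ of the points of ring $j+1$ in $[-1,1]$ survive.

**Lemma 8.** *Let $j\ge2$, and put $m=m_j$ and $\gamma=m_{j+1}/(m_{j+1}+2m)$, so that $\gamma\in\{2/5,10/37\}$. Suppose that stage $j$ starts well. Suppose also that, at its start, the survivors of rings $i>j+1$ lie in $[-\frac15,\frac15]$, and that at least $(1-\gamma+0.01)m$ old survivors lie in $[-\gamma,\gamma]$. Then stage $j-1$ starts well about an angle $o(1)$. Moreover, there is an $r^*\in[0,\gamma]$ such that:*

(i) *the old points that survive the stage have $|\theta|\le r^*+o(1)$;*

(ii) *only $o(m)$ old points with $|\theta|\le r^*$ are deleted during the stage;*

(iii) *at the start of the stage, $(1-\gamma)m+o(m)$ old survivors have $r^*<|\theta|\le\gamma$.*

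**Proof:** Call the first round that has a new contact and satisfies $r\le g+3\delta$ the *switch*.

*Before the switch.* By (A.1), a round without a new contact deletes an old point with $|\theta|>1-\delta$. There are $O(\delta m)$ such rounds. Every other round deletes one new point and, by Lemma 6 and (A.2), one old point within $\delta$ of each extreme old survivor.

Suppose that $s\le\frac34m_{j+1}$ of these other rounds have occurred. Counting points of ring $j+1$ from each end places the extreme old survivors at $\pm(1-s/m_{j+1})+o(1)$. In particular, they are outside $[-\frac15,\frac15]$, and the hypotheses of (A.2) continue to hold. The next such round therefore has $\omega=o(1)$ and $r=1-s/m_{j+1}+o(1)$.

Its arc $J$ has been emptied by $s$ deletions, so $2gm\le s+o(m)$. Its nearest new survivor lies outside all the earlier arcs $J$, whose centres were also $o(1)$. Hence all $s$ deleted new points have positions within $g+o(1)$ of zero. It follows that

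$$g=s/(2m)+o(1).$$

The inequality $r>g$ now gives $s\le2\gamma m+o(m)$. Since $2\gamma m=(1-\gamma)m_{j+1}$ and $\gamma>1/4$, the assumed bound on $s$ is never reached.

By Lemma 6(i), applied to the first round of stage $j-1$, stage $j$ cannot end before $2m-o(m)$ new points have been deleted. So the switch occurs. In that round, $r\ge1-s/m_{j+1}-o(1)$ by (A.2), while $g\le s/(2m)+o(1)$ and $r\le g+3\delta$. Therefore

$$s=2\gamma m+o(m),\qquad r=\gamma+o(1),\qquad g=\gamma+o(1),\qquad\omega=o(1).$$

Let $J_0$ be the arc $J$ of the switch. All old survivors lie within $3\delta$ of it.

*From the switch onwards.* We argue for as long as some old point survives. By (A.1), every round has a new contact. Call a round *exceptional* if it deletes a new point within $7\delta$ of $J_0$, and *ordinary* otherwise. Since $J_0$ is already empty, there are $O(\delta m)$ exceptional rounds.

An ordinary round cannot have $r>g+3\delta$. In that case the arc through $\omega$ joining its two old contacts would have length at most $2+2\delta$. As $J_0$ has length less than one, that arc would lie within $3\delta$ of $J_0$, and it would contain the new contact.

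By Lemma 6(iv), an ordinary round therefore has a new contact within $\delta$ of each end of $J$. An old survivor lies within $3\delta$ of both $J$ and $J_0$. If these arcs were disjoint, one of the new contacts would make the round exceptional. Hence $J$ meets $J_0$.

Let $G$ be the maximal open arc that contains $J_0$ and no new survivor, and let $|G|$ be its length. This arc only grows. In an ordinary round $J\subset G$, the ends of the two arcs agree to within $\delta$, and $|G|\le2+4\delta$. If $|G|<2-4\delta$, Lemma 6(ii) shows that the round deletes exactly one new point at each end of $G$ and one old point. There are only $O(\delta m)$ ordinary rounds with $|G|\ge2-4\delta$.

Counting at the two ends shows that, in the $s$th ordinary round, the ends of $G$ are

$$\pm(\gamma+s/m)+o(1).$$

In particular, $\omega=o(1)$ and $s\le(1-\gamma)m+o(m)$. Only $o(m)$ old points in $[-\gamma,\gamma]$ were deleted before the switch. By the hypothesis on their number, the old points are not exhausted during the stage. Since the stage deletes at least $2m-o(m)$ new points, the number of ordinary rounds is $(1-\gamma)m+o(m)$.

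*The end of the stage.* In the last ordinary round, $G$ has ends $\pm1+o(1)$ and length at most $2+4\delta$. It contains all the new points deleted before the switch. Thus every deleted new point lies within $\delta$ of it, apart from the $O(\delta m)$ deleted in exceptional rounds. At least $(2-O(\delta))m\ge(2-\sqrt\delta)m$ points of ring $j$ therefore survive.

By Lemma 6(i), at the start of stage $j-1$ the survivors of all rings $i\ge j$ have angles in an arc of length $2+2\delta$. They include all but $o(m)$ of the points of ring $j$ with angles in $[-1,1]$, so the centre of this arc is $o(1)$. Hence stage $j-1$ starts well.

Finally, put $r^*=\min(r,\gamma)$, with $r$ taken from the last ordinary round. This gives (i). Every old point deleted in an ordinary round had $|\theta|$ within $o(1)$ of the largest surviving value, and so had $|\theta|\ge r^*-o(1)$. This gives (ii). Up to $o(m)$ points, the old points counted in (iii) are exactly those deleted in ordinary rounds, which gives (iii). $\square$

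### A.3 Proof of Theorem 4

*Propagation.* For odd $j$, let $H_j$ be the statement that stage $j$ starts well, with the survivors of rings $i>j+1$ confined to $[-0.1,0.1]$. By (A.1), only $O(\delta m_{j_0})$ rounds precede stage $j_0-1$. Hence (a) and (b) imply $H_{j_0-1}$.

We show that $H_j$ implies $H_{j-2}$ for odd $j\ge3$. Measure counts in units of $m_{j+1}$. By (9),

$$m_j=\tfrac34,\qquad m_{j-1}=\tfrac{81}{80},\qquad \sum_{i>j+1}m_i=140.$$

In stage $j$ we have $\gamma=2/5$ and $(1-\gamma)m_j=9/20$. At least $4/5-o(1)$ old survivors lie in $[-\gamma,\gamma]$, so Lemma 8 applies. Only ring $j+1$ has old survivors outside $[-0.1,0.1]$, and part (iii) gives

$$r^*=\tfrac25-\tfrac9{40}+o(1)=\tfrac7{40}+o(1)<\tfrac15.$$

In stage $j-1$ we have $\gamma=10/37$ and $(1-\gamma)m_{j-1}=2187/2960$. Up to $o(1)$, the survivors of rings $j$ and $j+1$ in $[-\gamma,\gamma]$ number

$$2\cdot\tfrac34\cdot\tfrac{10}{37}+2\cdot\tfrac7{40}=\tfrac{2236}{2960}.$$

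The surplus $49/2960$ exceeds $0.01m_{j-1}$, so Lemma 8 applies again. If the new value of $r^*$ were at least $0.099$, the count in part (iii) would be at most

$$\tfrac{2236}{2960}-2\cdot\tfrac74\cdot0.099+2\cdot0.001\cdot140+o(1)<0.7.$$

This is impossible, since $2187/2960>0.73$. Thus $r^*<0.099$. The centre has moved by only $o(1)$, so $H_{j-2}$ holds.

The statement $H_{j-2}$ has the same tolerances as $H_j$, and the estimates are uniform in $j$. A single small $\epsilon$ therefore serves for the whole induction, and $H_1$ holds.

*The last stage.* By (9), $m_2\ge tn/600$. Take $\tau<t/600$. The rings contain $(t+\tau)n+o(n)$ observations, and almost $2m_2$ points of ring 2 survive at the start of stage 1. So trimming has not yet stopped. Until it stops, at least $\tau n-o(n)$ old points survive.

No point of the small disc is a contact during this time. Such a contact would give $b\ge\epsilon^{-2}/3$. Since $\min q>-1$, the old survivors would then be confined to an arc of length $O(\epsilon)$, which holds only $o(n)$ of them.

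Only $o(n)$ rounds touch ring 1, because $m_1=\delta m_2$. By (A.1), only $o(n)$ of the other rounds have $b\le\sqrt\epsilon$. In all remaining rounds $b>\sqrt\epsilon$ and the contacts are old, with heights at most $2\epsilon^2$. As in Lemma 6(i), we have $r\le1+\delta$ and the contacts are at distance at least $r-\delta$ from $\omega$. By (A.2), they lie within $\delta$ of the extreme old survivors.

Consequently, at all times, all but $o(n)$ of the points of ring 2 between the two extremes survive. Consider the last round before stopping that does not touch ring 1. It occurs $o(n)$ rounds before the end, so $\tau n+o(n)$ old points then survive. They lie in an arc of length

$$\tau n/m_2+o(1)=O(\tau/t).$$

The ellipse of that round is the MVCE of its contacts, so its area is $O(\tau/t)$. Areas do not increase, and $\mathcal E_n(t)$ contains a point of norm at least $1/2$. Its major semi-axis is therefore at least $1/2$, and its minor semi-axis is $O(\tau/t)$.

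The second-moment matrix of the survivors is thin in the same direction. Their sum of squared norms is at least $\tau n/2$, while their sum of squares along the minor axis is at most $O(\tau^3n/t^2)+\epsilon^2n$.

Choose $\tau$, and then $\epsilon$, sufficiently small. With probability bounded away from zero, the shape matrix and the second-moment matrix, each divided by its trace, are then as close as we wish to the projection onto the major axis. This last event is rotation invariant, so the direction of the major axis is uniform conditionally on it. With conditional probability $1/6$ the axis lies within $15^\circ$ of the line $x_2=x_1$, and both correlations exceed $1-\zeta$. With the same probability it lies within $15^\circ$ of $x_2=-x_1$, and both are below $-1+\zeta$. The zero–one argument of Section 2 completes the proof. $\square$
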